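# AN EXACT COOLING CRITERION FOR ROBUST ANNEALING OF CLOSED REVERSIBLE MASS-ACTION NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study simulated annealing in continuous time, with the linear forward equation of a Markov chain replaced by the polynomial equations of a closed, reversible mass-action network. The rate coefficients are powers of a nonincreasing, vanishing parameter $\epsilon(t)$, up to factors bounded above and below. We prove that every reaction has the same *order of recurrence* as its reverse. In fact, the excess of each flux over a fixed multiple of the reverse flux is integrable.

We then define a *depth* $d^*$ through finitely many linear programs. The condition $\int\epsilon(t)^{d^*}dt=\infty$ is necessary and sufficient for convergence to the states of least cost *under every integrable disturbance*. For Markov chains this is Hajek's criterion. Without disturbances the condition remains sufficient, but no test of this form is exact for all networks, since faster cooling can succeed where slower cooling fails. Even when $d^*=\infty$, some finite exponent suffices for undisturbed, strictly positive trajectories.

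## 1 INTRODUCTION

Consider a population of $n$ species, with concentrations $x=(x_1,\dots,x_n)\ge0$ and cost $E(x):=\langle W,x\rangle$, where $W\in\mathbb R^n$. The population changes through finitely many reactions. Reaction $r$ replaces a group $y_r\in\mathbb Z_+^n$ of individuals by a group $y_r+v_r\in\mathbb Z_+^n$. The dynamics are

$$\dot x(t)=\sum_r J_r(t)\,v_r+\eta(t),\qquad J_r(t):=c_r(t)\,\epsilon(t)^{V_r}\,x(t)^{y_r}. \tag{1}$$

Here $x^y:=\prod_i x_i^{y_i}$, $V_r\ge0$, and the $c_r$ are measurable with $0<\gamma\le c_r(t)\le\gamma^{-1}$. The following assumptions hold throughout.

**Assumption A1** *(Cooling).* The schedule $\epsilon:[0,\infty)\to(0,1]$ is nonincreasing and tends to $0$.

**Assumption A2** *(Reversibility).* The reactions come in pairs $r,\bar r$, with $y_{\bar r}=y_r+v_r$, $v_{\bar r}=-v_r$ and $V_r-V_{\bar r}=\langle W,v_r\rangle$.

**Assumption A3** *(Closed network).* Some strictly positive vector $\mu$ is orthogonal to every $v_r$.

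The Metropolis rule $V_r=\langle W,v_r\rangle^+$ satisfies the last identity in A2. No relation among the $c_r$ is required. If each reaction turns one individual into another and $\eta=0$, then (1) is the forward equation of ordinary simulated annealing. Reactions among several individuals describe recombination in a large population of trial solutions, or chemical kinetics with Arrhenius rates.

Write $|\cdot|$ for the $\ell^1$ norm. A *trajectory* is a nonnegative, locally absolutely continuous solution of (1) whose *disturbance* satisfies $\int_0^\infty|\eta|\,dt<\infty$. It is *undisturbed* if $\eta=0$.

Let $S$ be the span of the $v_r$. A *class* is a polytope $P=(x+S)\cap\mathbb R^n_+$ with $x\ge0$. Every trajectory is bounded by A3, and its projection on $S^\perp$ converges. It therefore *approaches* exactly one class $P$, in the sense that $\operatorname{dist}(x(t),P)\to0$. We ask which schedules make it solve the linear program $\min_P E$.

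Following Connors and Kumar [1], define the *order of recurrence* of reaction $r$ by

$$\beta_r:=\sup\Big\{a\ge0:\int_0^\infty\epsilon(t)^aJ_r(t)\,dt=\infty\Big\}.$$

As in [1], the value is $-\infty$ if the set is empty, and is written $a^-$ if the supremum $a$ is not attained.

Theorem 2.2 constructs a Lipschitz approximation of the cost which ignores nearly balanced reactions and decreases at a fixed rate along strongly unbalanced ones. Theorem 3.2 deduces the detailed order balance $\beta_r=\beta_{\bar r}$. The main result is Theorem 4.5: all trajectories approaching $P$ converge to the set of minimizers in $P$ if and only if $\int\epsilon^{d^*}dt=\infty$, where $d^*$ is the depth of $P$. Its necessity part uses disturbances, and Example 4.8 shows that this cannot be avoided. Theorem 4.9 shows that logarithmic cooling, with a large enough constant, succeeds on every network for undisturbed, strictly positive trajectories.

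### Historical Background

Simulated annealing was proposed by Kirkpatrick, Gelatt and Vecchi [2]. For Markov chains, Geman and Geman [3] proved that slow logarithmic cooling converges, and Hajek [4] found the exact condition; see also Tsitsiklis [5]. Connors and Kumar [1] obtained the same condition for hitting a minimum by balancing orders of recurrence across cuts, and observed that bounded time-varying factors do no harm. We follow their plan of proving detailed order balance first. Their proof computes the order of a transition from the order of a state. That step is unavailable here, because the orders of several factors do not determine the order of their product.

The theory of (1) with constant coefficients goes back to Horn and Jackson [6]. Its quadratic case was studied as a model of genetic algorithms by Rabinovich, Sinclair and Wigderson [7]. The main difficulty is that some concentrations may become very small. Craciun [8] proposed to control them by surfaces whose normals are orthogonal to nearly balanced reactions. Persistence and permanence for weakly reversible networks were established in the 2026 preprints [9,10].

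The proof in [9] uses a layered minimum of affine functions whose active slopes approximate the logarithms of the concentrations; see also [11]. Lemma 2.1 builds on that idea, and the bound (14) below follows the trapping argument of [9]. However, a fixed tolerance on the scale $\log(1/\epsilon)$ resolves concentrations only up to a power of $\epsilon$. An exact integral test needs resolution up to a constant factor, together with bounded slopes. Section 2 supplies both.

Describing concentrations by exponents, as in Definition 4.1, is standard in the tropical analysis of reaction networks [12]. We are not aware of an earlier cooling theorem for general mass-action networks.

## 2 TEST FUNCTIONS FOR THE BALANCE OF FLUXES

Balance across a cut amounts to testing the forward equation against a linear function. Here we use piecewise linear functions. Let

$$\Delta:=\{x\in(0,\infty)^n:|x|\le1\}.$$

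Logarithms of vectors are taken coordinatewise.

**Lemma 2.1.** *(Rounding of logarithms.) Let $\mathcal F$ be a finite set of linear forms $f(b,u)$ on $\mathbb R\times\mathbb R^n$. There are $C\ge1$, $\kappa>0$ and a finite set $Z\subset\mathbb R^n$, depending only on $\mathcal F$, with the following property. For $A\ge0$ and $K\ge C+\log(1+A)$, there are concave functions*

$$G_b:(0,\infty)^n\to[-e^{-K},0],\qquad b\ge CK,$$

*such that:*

*(i) At each $x\in\Delta$, $G_b$ has a supergradient $u+Az$ with $z\in Z$ and $\|u+\log x\|_\infty\le CK$. For each $f\in\mathcal F$, either $f(b,u)=f(1,z)=0$, or else $|f(b,-\log x)|>K$ and the numbers $f(b,u)$, $f(1,z)$, $f(b,-\log x)$ have the same sign.*

*(ii) $|G_{b+1}-G_b|\le e^{-\kappa b}$.*

*(iii) For $x\in\Delta$,*

$$\min_i x_i\ge e^{-K}\ \Longrightarrow\ G_b(x)=0\ \Longrightarrow\ \min_i x_i\ge e^{-CK}.$$

**Proof:** Enlarge $\mathcal F$ so that it contains the coordinates $u_i$ and is invariant under their permutations. Put $u_0=z_0=0$. Below, $Q$ is a large constant depending only on $\mathcal F$, and $C$ is chosen last.

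*Step 1: Thresholds.* We use Fourier–Motzkin elimination. Start with the list $\mathcal F$, and do the following for $k=n,\dots,1$. Write each listed form whose last variable is $u_k$ as a multiple of $u_k-h(b,u_1,\dots,u_{k-1})$. Let $H_k$ consist of these forms $h$, together with $u_{k-1}$. Then add all differences of elements of $H_k$ to the list.

Each form in the final list is a multiple of $b$, or of some $u_k-h$ with $h\in H_k$. Let $c_0\in(0,1]$ bound the nonzero multipliers from below in absolute value. Given $u_1,\dots,u_{k-1}$, the values of the forms in $H_k$ are the *thresholds* for $u_k$.

*Step 2: Admissible vectors.* Call $u$ *admissible* if $0\le u_1\le\dots\le u_n$ and each index $k$ is of one of two types:

- *pinned*: $u_k$ is a threshold;
- *free*: $u_k$ is an integer at distance at least $w_k$ from every threshold.

The width $w_k=KQ^{m_k}$ depends on the types of the earlier indices. Set $m_1=2^n$. Set $m_{k+1}=m_k+2^{n-k}$ if $k$ is pinned, and $m_{k+1}=m_k-2^{n-k}$ if $k$ is free. Then $QK\le w_k\le\bar w:=KQ^{2^{n+1}}$, and for $l>k$,

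$$w_l\ge Qw_k\ \text{ if $k$ is pinned},\qquad w_l\le w_k/Q\ \text{ if $k$ is free}. \tag{2}$$

Take $C$ so large that $b\ge Q\bar w$. Let $g_k$ be the least of $b$ and the widths $w_j$ with $j\le k$ free. Every listed form $f$ in the variables $b,u_1,\dots,u_k$ satisfies

$$f(b,u)=0\quad\text{or}\quad|f(b,u)|\ge c_0^{k+1}g_k. \tag{3}$$

This follows by induction, starting from the multiples of $b$. If $k$ is free, then $|u_k-h|\ge w_k$. If $k$ is pinned, then $u_k-h$ is a difference of thresholds, and so is the value of a listed form in earlier variables.

By (2) and (3), distinct thresholds for $u_k$ differ by at least $c_0^nQw_k\ge4w_k$. Define a nondecreasing function $\chi_k$ as follows. For each threshold $h$, it equals $h-w_k$ on $(h-w_k,h)$ and $h+w_k$ on $(h,h+w_k)$. Elsewhere $\chi_k(s)=s$. Also put $\sigma_k(s)=w_k$ if $s$ is a threshold, and $\sigma_k(s)=0$ otherwise.

Consecutive admissible values $s<s'$ of $u_k$ are either consecutive integers, or a pair $h,\lceil h+w_k\rceil$, or a pair $\lfloor h-w_k\rfloor,h$. In each case $1\le s'-s\le w_k+1$, and

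$$s'-\sigma_k(s')-1\le\chi_k\le s+\sigma_k(s)+1\qquad\text{on }(s,s'). \tag{4}$$

*Step 3: A bounded vector with the same signs.* For admissible $u$, we choose $z=z(u)$ so that $f(1,z)$ and $f(b,u)$ have the same sign, zero included, for every listed $f$.

Suppose $z_1,\dots,z_{k-1}$ have been chosen. The numbers $h(1,z)$, $h\in H_k$, are then ordered exactly as the thresholds $h(b,u)$. If $u_k=h(b,u)$, put $z_k=h(1,z)$. If $u_k$ lies between consecutive thresholds, let $z_k$ be the midpoint of the corresponding numbers. If $u_k$ exceeds all thresholds, put $z_k=1+\max_h h(1,z)$.

Only finitely many vectors $z$ arise as $b$, $K$ and $u$ vary. Let $Z$ consist of them and their permutations. We have $0\le z_1\le\dots\le z_n\le C_0$ for a constant $C_0$. With the earlier coordinates fixed, $z_k$ is nondecreasing in $u_k$. Also, $u_k=u_{k-1}$ implies $z_k=z_{k-1}$.

*Step 4: The function $G_b$.* Put $\lambda=u+Az(u)$ and $T_k=x_k+\dots+x_n$, and define

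$$\begin{aligned}
\Phi(u,x)&:=\langle\lambda,x\rangle-\sum_k\int_{u_{k-1}}^{u_k}e^{-\chi_k(s)}ds\\
&=\sum_k\Big[(\lambda_k-\lambda_{k-1})T_k-\int_{u_{k-1}}^{u_k}e^{-\chi_k(s)}ds\Big].
\end{aligned} \tag{5}$$

Since $u_{l-1}$ is a threshold for $u_l$, we have $\chi_l(s)\ge\max(u_{l-1}+w_l,\,s-w_l)$ for $s>u_{l-1}$. For large $Q$, therefore,

$$\int_{u_{l-1}}^\infty e^{-\chi_l(s)}ds\le(2w_l+1)e^{-u_{l-1}-w_l}\le\frac1{4n}e^{-u_{l-1}-w_l/2}. \tag{6}$$

Let $G_b(x)$ be the minimum of $\Phi$ over admissible $u$ and over permutations of the coordinates of $x$. The minimum exists, since bounded sets contain finitely many admissible vectors and $\Phi\to\infty$ as $u_n\to\infty$. The function $G_b$ is concave. The choice $u=0$ and the bound (6) give $-e^{-K}\le G_b\le0$.

Because $\lambda_k$ is nondecreasing in $k$, the minimum is attained with $x$ in decreasing order. From now on, assume $x_1\ge\dots\ge x_n$ and let $u$ be any minimizer. Then $\lambda$ is a supergradient of $G_b$ at $x$.

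*Step 5: Accuracy of a minimizer.* Let $x\in\Delta$, fix $k$, and write $\sigma=\sigma_k(u_k)$. By (2) and (6), the terms of (5) with index greater than $k$ add up to at least $-\frac14e^{-u_k-\sigma}$.

Replace $u_k,\dots,u_n$ by a common value $s$ which is admissible for $u_k$. The new vector is admissible, and its terms with index greater than $k$ vanish. Minimality gives

$$\big(\lambda_k(s)-\lambda_k(u_k)\big)T_k-\int_{u_k}^se^{-\chi_k}\ \ge\ -\tfrac14e^{-u_k-\sigma}. \tag{7}$$

The difference quotients of $\lambda_k(\cdot)$ lie in $[1,1+C_0A]$. Take $s$ to be the next admissible value above $u_k$. Then (4) and (7) give

$$nx_k\ge T_k\ge\frac{e^{-u_k-\sigma}}{10(1+C_0A)}.$$

If $u_k>u_{k-1}$, the next admissible value below $u_k$ similarly gives

$$x_k\le T_k\le3e^{-u_k+\sigma}.$$

If $u_k=u_{k-1}$, use instead $x_k\le x_{k-1}$, or $x_1\le1$ when $k=1$. Since $K\ge C+\log(1+A)$, we conclude that

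$$\|u+\log x\|_\infty\le\tau:=K+\max_k\sigma_k(u_k)\le CK.$$

By (2), the width at a free index is at least $Q$ times the width at any pinned index, whichever comes first. Hence $g_n\ge Q\tau/2$. By (3), a nonzero value $f(b,u)$ has modulus at least $c_0^{n+1}Q\tau/2$. It differs from $f(b,-\log x)$ by at most $\tau$ times a constant depending only on $\mathcal F$. For large $Q$, this proves (i).

If $\min_i x_i\ge e^{-K}$, then (i), applied to the coordinate forms, gives $u=0$ and so $G_b(x)=0$. If $G_b(x)=0$, then $u=0$ is a minimizer, and the accuracy bound applies to it. This proves (iii).

*Step 6: Dependence on $b$.* Choose $\kappa>0$ small, in terms of the sets $H_k$ only, and then $C$ large. Suppose $h\in H_k$ has a nonzero coefficient of $b$. Whenever $s,u_1,\dots,u_{k-1}\in[0,2\kappa b]$, the number $h-s$ has the sign of that coefficient and modulus greater than $\bar w$. This holds at both parameters $b$ and $b+1$. The two constructions therefore agree on vectors with entries at most $2\kappa b$.

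Let $u$ be a minimizer for either parameter. If $u_n\le2\kappa b$, it gives the same value of $\Phi$ for the other parameter. Otherwise, let $k$ be the first index with $u_k>2\kappa b$. Replace $u_k,\dots,u_n$ by the largest admissible value $s\le2\kappa b$ of $u_k$. Then $s\ge2\kappa b-\bar w-1$.

This replacement does not increase $\langle\lambda,x\rangle$. It lowers the sum of the integrals in (5) by at most

$$\int_s^\infty e^{\bar w-t}dt\le e^{2\bar w+1-2\kappa b}\le e^{-\kappa b}.$$

The new vector is admissible for both parameters, with the same value of $\Phi$. This proves (ii). ∎

The slopes of $G_b$ are unbounded. We remove the unbounded part by subtracting a second, coarser rounding.

**Theorem 2.2.** *(A test function with bounded slopes.) Let $W\in\mathbb R^n$, let $\mathcal V\subset\mathbb R^n$ be finite, and put*

$$\alpha_v(b,x):=\langle bW+\log x,v\rangle.$$

*There are constants $C,c,\kappa>0$, depending only on $W$ and $\mathcal V$, such that for each $K\ge C$ there are functions $L_b:\Delta\to\mathbb R$ and $\ell_b:\Delta\to[-C,C]^n$, $b\ge CK$, with these properties.*

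*(i) Along any absolutely continuous curve in $\Delta$, $L_b(x(t))$ is absolutely continuous, with derivative $\langle\ell_b(x(t)),\dot x(t)\rangle$ almost everywhere.*

*(ii) For every $x\in\Delta$ and $v\in\mathcal V$, either*

$$\langle\ell_b(x),v\rangle=0\quad\text{and}\quad|\alpha_v(b,x)|\le CK,$$

*or*

$$\operatorname{sign}(\alpha_v(b,x))\,\langle\ell_b(x),v\rangle\ge c\quad\text{and}\quad|\alpha_v(b,x)|>K.$$

*(iii) $|L_b(x)-\langle W,x\rangle|\le e^{-K}$ and $|L_{b+1}-L_b|\le2e^{-\kappa b}$.*

**Proof:** Apply Lemma 2.1 to the forms $f_v(b,u)=\langle bW-u,v\rangle$, and call its constant $C'$. Let $\nu=\max(1,\max_v|v|)$. Choose $c>0$ so that all nonzero values $|f_v(1,z)|$, $z\in Z$, are at least $2c$. Put

$$K'=C'\nu K,\qquad A=1+2C'\nu K'/c.$$

Since $A$ grows linearly in $K$, we have $K\ge C'+\log(1+A)$ for large $K$. Let $G_b$ correspond to the parameters $(K,A)$ and $G_b'$ to $(K',0)$. Denote their supergradients by $u+Az$ and $u'$. Set

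$$L_b=\langle W,x\rangle-\frac{G_b-G_b'}A,\qquad \ell_b=W-z-\frac{u-u'}A.$$

We have $\|u-u'\|_\infty/A\le c/\nu$, so $\ell_b$ is bounded independently of $K$ and $b$. Part (iii) follows from the lemma.

Finite concave functions on an open convex set are locally Lipschitz. Wherever a curve and the value of such a function along it are both differentiable, any supergradient gives the derivative. This proves (i).

For (ii), note that

$$\langle\ell_b,v\rangle=f_v(1,z)+\frac{f_v(b,u)-f_v(b,u')}A.$$

If $f_v(b,u)=0$, then $f_v(1,z)=0$ and $|\alpha_v|\le K'$. The latter forces $f_v(b,u')=0$, so the first alternative holds. Otherwise $|\alpha_v|>K$. The first term then has the sign of $\alpha_v$ and modulus at least $2c$, while the second has modulus at most $c$. ∎

## 3 DETAILED ORDER BALANCE IN REACTION NETWORKS

Changing the unit of concentration multiplies each $c_r$ by a constant. We may thus *normalize* any trajectory so that $|x(t)|\le1/2$, at the price of changing $\gamma$. Trajectories are taken to be normalized in the estimates below.

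Unless stated otherwise, constants depend only on the network (including $W$ and the $V_r$) and on $\gamma$. Unnumbered constants may change from line to line. Write $b(t):=\log(1/\epsilon(t))$ and $E(t):=E(x(t))$.

**Lemma 3.1.** *(Unbalanced flux lowers the cost.) There are $C_1,c_1>0$ with the following property. Put*

$$D_K(t):=\sum_r\big[J_r(t)-e^{C_1K}J_{\bar r}(t)\big]^+.$$

*If $K\ge C_1$, $b(s)\ge C_1K$ and $t\ge s$, then*

$$E(t)+c_1\int_s^tD_K\le E(s)+3e^{-K}+C_1\int_s^t|\eta|. \tag{8}$$

**Proof:** Suppose first that the trajectory is strictly positive. By A2,

$$\log\frac{J_r}{J_{\bar r}}=\log\frac{c_r}{c_{\bar r}}-\alpha_{v_r}(b(t),x(t)). \tag{9}$$

Put $m=m(t):=\lfloor b(t)\rfloor$. Then (9) differs from $-\alpha_{v_r}(m,x)$ by at most

$$2\log(1/\gamma)+\max_r|\langle W,v_r\rangle|,$$

which we may assume to be less than $K$.

Apply Theorem 2.2 with $\mathcal V=\{v_r\}$. On an interval where $m$ is constant, the pair $r,\bar r$ contributes $(J_r-J_{\bar r})\langle\ell_m,v_r\rangle$ to the derivative of $L_m(x(t))$. In the first alternative of Theorem 2.2(ii), this vanishes, and the two fluxes are within a factor $e^{C_1K}$ of each other. In the second alternative, it is at most $-c|J_r-J_{\bar r}|$. Hence

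$$\frac d{dt}L_m(x(t))\le-cD_K(t)+C|\eta(t)|.$$

Since $m(t)$ is nondecreasing, its changes contribute at most $\sum_{m\ge m(s)}2e^{-\kappa m}\le e^{-K}$, for large $C_1$. Replacing $L_m$ by $E$ at both endpoints costs at most $2e^{-K}$. This gives (8).

In general, apply this result on $[s,t]$ to $x+\delta\mathbf 1$, which solves (1) with disturbance $\eta+O(\delta)$, and let $\delta\downarrow0$. ∎

**Theorem 3.2.** *(Detailed order balance.) There are constants $\Lambda$ and $C$, independent of the schedule, such that every normalized trajectory satisfies*

$$\sum_r\int_0^\infty\big[J_r-\Lambda J_{\bar r}\big]^+dt\le C\Big(1+\int_0^\infty|\eta|\,dt\Big). \tag{10}$$

*Consequently $\beta_r=\beta_{\bar r}$ for every reaction $r$.*

**Proof:** Lemma 3.1, with $K=C_1$, bounds the integral over the times at which $b(t)\ge C_1^2$.

At earlier times, (9) differs from $-\langle\log x,v_r\rangle$ by a bounded amount. Apply Theorem 2.2 with $W$ replaced by $0$, a fixed $K$ exceeding that amount, and one fixed value of its parameter $b$. The computation in Lemma 3.1 then bounds the remaining integral, for a large enough $\Lambda$.

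By (10), for each $a\ge0$ the integrals $\int\epsilon^aJ_r$ and $\int\epsilon^aJ_{\bar r}$ converge or diverge together. ∎

**Corollary 3.3.** *(Convergence of the cost.) Along every trajectory, $E(t)$ has a limit.*

**Proof:** By (8), $\limsup E(t)\le\liminf E(t)+3e^{-K}$ for every large $K$. ∎

## 4 NECESSARY AND SUFFICIENT CONDITIONS FOR ROBUST CONVERGENCE TO THE MINIMUM

Fix a class $P$, and let

$$\underline E:=\min_PE,\qquad M:=\{x\in P:E(x)=\underline E\}.$$

We exclude the trivial case $M=P$.

**Definition 4.1.** *(Depth of a class.)* A *profile* is a vector $p\in\mathbb R_+^n$ which vanishes on the support of some $\bar x\in P\setminus M$. Put

$$a_r(p):=V_r+\langle p,y_r\rangle,$$

and call $r$ *balanced* at $p$ if $a_r(p)=a_{\bar r}(p)$. The *depth* of $P$ is

$$d^*:=\sup_{\text{profiles }p}\ \min\{a_r(p):r\text{ is not balanced at }p\}\in[0,\infty]. \tag{11}$$

A profile describes a nonoptimal population with $x_i$ of order $\epsilon^{p_i}$, in which reaction $r$ has flux of order $\epsilon^{a_r(p)}$.

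By A2, $r$ is balanced exactly when $\langle W-p,v_r\rangle=0$. So if $x\ge0$ and $x-\bar x$ is in the span of balanced reaction vectors, then

$$E(x)=E(\bar x)+\langle p,x\rangle\ge E(\bar x). \tag{12}$$

Since $\bar x\notin M$, every profile has an unbalanced reaction.

The depth is the largest value of finitely many linear programs. Let $I$ be the support of a point of $P\setminus M$, and let $B$ be a set of reactions closed under reversal. The corresponding program maximizes $d$ subject to

$$p\ge0,\quad p_i=0\ (i\in I),\quad\langle W-p,v_r\rangle=0\ (r\in B),\quad a_r(p)\ge d\ (r\notin B). \tag{13}$$

In particular, a finite depth is attained by some profile.

We shall use Hoffman's bound [13]. If a finite system of linear equations and inequalities is solvable, then a point violating each by at most $\delta$ is within $H\delta$ of a solution, where $H$ depends only on the coefficient matrix.

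**Lemma 4.2.** *(Lower bound on the unbalanced flux.) There is $C_2\ge C_1$ with the following property. Suppose that $K\ge C_2$, that $b(t)\ge C_2K$, and that $x_i(t)\ge e^{-K}$ on the support $I$ of some point of $P\setminus M$. Then*

*(i) $D_K(t)\ge\frac12\min_rJ_r(t)$;*

*(ii) if $d^*<\infty$, then $D_K(t)\ge e^{-C_2K}\epsilon(t)^{d^*}$.*

**Proof:** By continuity in $x$, we may assume $x=x(t)>0$. Write $b=b(t)$ and $u=-\log x$, and let

$$B:=\{r:|\langle bW-u,v_r\rangle|\le C_1K+2\log(1/\gamma)+1\}.$$

Let $a$ be the minimum of $bV_r+\langle u,y_r\rangle$ over $r\notin B$, or $0$ if there is no such $r$. Up to errors $O(K)$, the point $(b,u,a)$ satisfies the homogeneous system

$$u\ge0,\quad u_i=0\ (i\in I),\quad\langle bW-u,v_r\rangle=0\ (r\in B),\quad bV_r+\langle u,y_r\rangle\ge a\ (r\notin B).$$

There are finitely many such systems. Hoffman's bound gives an exact solution $(b',u',a')$ at distance $O(K)$, and $b'>0$ if $C_2$ is large.

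Thus $u'/b'$ is a profile at which every reaction in $B$ is balanced. It follows that some reaction lies outside $B$, and that $a'/b'\le d^*$. When $d^*$ is finite, we get $a\le d^*b+O(K)$.

Let $r\notin B$ attain the minimum $a$. Then $\epsilon^{V_r}x^{y_r}\ge\epsilon^{V_{\bar r}}x^{y_{\bar r}}$, so the definition of $B$ gives $J_r\ge2e^{C_1K}J_{\bar r}$. Therefore $D_K\ge J_r/2\ge\gamma e^{-a}/2$, which proves both claims. ∎

**Lemma 4.3.** *(Sufficient condition.) If $d^*<\infty$ and $\int_0^\infty\epsilon^{d^*}dt=\infty$, then $\operatorname{dist}(x(t),M)\to0$ for every trajectory approaching $P$.*

**Proof:** Write a point $x\in P$ as a convex combination of vertices. Some nonoptimal vertex has weight at least a constant times $E(x)-\underline E$. On the support of that vertex, $x_i\ge c_P(E(x)-\underline E)$, where $c_P>0$ depends only on $P$ and $W$.By Corollary 3.3, $E(t)$ converges. Suppose its limit exceeds $\underline E$. Since $x(t)$ approaches $P$, Lemma 4.2 applies at all large times with one fixed $K$. This gives $\int^\infty D_K=\infty$, contradicting (8). Hence every limit point of $x(t)$ lies in $M$. ∎

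**Lemma 4.4.** *(Necessary condition.) Suppose that $d^*=\infty$, or that $d^*<\infty$ and $\int_0^\infty\epsilon^{d^*}dt<\infty$. Then some trajectory approaching $P$ has $\lim E(t)>\underline E$.*

**Proof:** Suppose first that $d^*=\infty$. One of the programs (13) is feasible and unbounded. Let $p$ be feasible for it, and let $\bar x\in P\setminus M$ have support $I$. A recession direction of the program gives $q\ge0$ with

$$\langle q,\bar x\rangle=0,\qquad\langle q,v_r\rangle=0\ (r\in B),\qquad\langle q,y_r\rangle>0\ (r\notin B).$$

Run only the reactions in $B$, starting from $\bar x$. Then $\langle q,x(t)\rangle=0$, so all other fluxes vanish. This is therefore an undisturbed trajectory of the full network. By (12), $E(t)\ge E(\bar x)$ for all $t$.

Now let $d^*<\infty$. Choose a profile $p$ attaining it, with associated point $\bar x$. Let $B$ be its set of balanced reactions and $S_B$ the span of their vectors. Put

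$$F:=\{x\ge0:x-\bar x\in S_B,\ \langle p,x\rangle=0\}\subset P.$$

By (12), $E=E(\bar x)$ on $F$. Choose the unit so that $|x|\le1/2$ whenever $x\ge0$ and $\langle\mu,x\rangle\le2\langle\mu,\bar x\rangle$. We show that a small leak keeps the population near $F$.

Let $K$ be large and $x^\circ\in F$. Start at time $s$ from $x^\circ+e^{-K}\mathbf 1$, and solve (1) with

$$\eta_i=-N[x_i-U_i]^+,\qquad U_i:=e^{C_3K}\epsilon(t)^{p_i}.$$

The constants $N$ and $C_3$ are chosen below. In this proof, constants may depend on $p$, but not on $K$, $s$ or $x^\circ$. The solution stays positive, and $\langle\mu,x\rangle$ does not increase. Put $X:=\sum_i[x_i-U_i]^+$. Since $a_r(p)\ge d^*$ for $r\notin B$, comparing $x$ with $\min(x,U)$ gives

$$\sum_{r\notin B}J_r\le e^{CK}\epsilon^{d^*}+CX.$$

Apply Theorem 2.2 with $p$ in place of $W$, to the vectors $v_r$, $r\in B$, and the unit vectors $e_i$. Again put $m=\lfloor b(t)\rfloor$.

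For $r\in B$ we have $\langle p,v_r\rangle=\langle W,v_r\rangle$. As in Lemma 3.1, these pairs of reactions do not increase $L_m$. If $C_3$ is large, then $x_i>U_i$ forces the second alternative of Theorem 2.2(ii) for $e_i$, with $\alpha_{e_i}>0$. The leak therefore contributes at most $-cNX$. The reactions outside $B$ contribute at most a constant times their flux. Fixing $N$ large, we obtain

$$\frac d{dt}L_m(x(t))\le-X+e^{CK}\epsilon^{d^*}.$$

Choose $s=s_K$ so late that $b(s)\ge CK$ and $e^{CK}\int_s^\infty\epsilon^{d^*}\le e^{-K}$, with $C$ sufficiently large. Integrating as in Lemma 3.1 gives

$$\langle p,x(t)\rangle+\int_s^tX=O(e^{-K})\qquad\text{for all }t\ge s.$$

So the total leak and the total flux outside $B$ are $O(e^{-K})$. Hence $x(t)-\bar x$ stays within $O(e^{-K})$ of $S_B$. Hoffman's bound now gives $\operatorname{dist}(x(t),F)=O(e^{-K})$.

It remains to restore the lost material, so that the limiting class is exactly $P$. Let $K$ run through the large integers, with $s_{K+1}\ge s_K+1$. Follow the above solution on $[s_K,s_{K+1}-e^{-K}]$. Then move linearly, during a time $e^{-K}$, to $x^\circ+e^{-K-1}\mathbf 1$, where $x^\circ$ is now a nearest point of $F$. Before the first of these intervals, hold $x$ constant.

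The fluxes are bounded, so stage $K$ needs a total disturbance $O(e^{-K})$. We have thus constructed a trajectory with $\operatorname{dist}(x(t),F)\to0$, and its cost tends to $E(\bar x)>\underline E$. ∎

Lemmas 4.3 and 4.4 together give the main result.

**Theorem 4.5.** *(Exact cooling criterion.) Assume A1, A2 and A3. Fix the factors $c_r(t)$ and a class $P\ne M$ of depth $d^*$. Then*

$$\operatorname{dist}(x(t),M)\to0$$

*holds for every trajectory approaching $P$, with any integrable disturbance, if and only if*

$$d^*<\infty\qquad\text{and}\qquad\int_0^\infty\epsilon(t)^{d^*}dt=\infty.$$

The first example identifies the depth in the linear case.

**Example 4.6.** *(Markov chains.)* Take the reactions $i\to j$ along the edges of a connected undirected graph, with $V_{ij}=(W_j-W_i)^+$, and let $P$ be the probability simplex. Let $d$ be the depth used in [1]: the least number such that each state $i$ can reach a minimizer without exceeding the cost $W_i+d$. We claim that $d^*=d$.

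Here $a_{ij}(p)=\max(W_i,W_j)+p_i-W_i$, so an edge is balanced exactly when $p-W$ agrees at its ends. A profile vanishes at some nonminimizer $i$. Along a path from $i$ to a minimizer, $p-W$ cannot be constant. Choose such a path of height at most $W_i+d$. Its first unbalanced edge has exponent at most $d$, so $d^*\le d$.

Conversely, suppose $d>0$, and let $i$ be a state which needs the full height $d$. Let $Y$ be the set reachable from $i$ strictly below the cost $W_i+d$. It contains no minimizer. It also contains no state cheaper than $i$, since such a state would need a height greater than $d$. Take $p=W-W_i$ on $Y$, and $p$ large elsewhere. All unbalanced exponents are then at least $d$.

In this case disturbances can be dropped from Theorem 4.5. The forward equation is nonexpansive in $\ell^1$, so omitting the leak in Lemma 4.4 changes the solution started at $s_K$ by only $O(e^{-K})$. That solution keeps a positive mass outside the minimizers. Any undisturbed solution in $P$ started at time $0$ dominates a positive multiple of it. We recover Hajek's criterion [4], in continuous time and for symmetric neighborhoods.

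**Example 4.7.** *(Transportation by pair exchanges.)* Let the species be pairs $(i,j)$ with costs $W_{ij}$, and take the reactions

$$(i,l)+(k,j)\rightleftharpoons(i,j)+(k,l),\qquad i\ne k,\ j\ne l,$$

with the Metropolis rule. Let $P$ be a transportation polytope with positive marginals, and let $\bar V=\max_rV_r$. Then $d^*\le3\bar V$, whatever the size of the problem.

Indeed, suppose that at some profile all reactions with exponent at most $3\bar V$ are balanced. If $p_{ij}>0$, choose $(i,l)$ and $(k,j)$ in the support of $\bar x$. Their exchange has exponent at most $\bar V$, and its balance gives $p_{ij}\le\bar V$. But then every reaction has exponent at most $3\bar V$ and is balanced, which is impossible.

The next example shows why Theorem 4.5 has to allow disturbances.

**Example 4.8.** *(Faster cooling can be better.)* Take four species with $W=(2,0,1,0)$, all $c_r=1$, and the reactions

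$$S_1\rightleftharpoons S_2,\qquad2S_1\rightleftharpoons2S_2,\qquad S_1+S_3\rightleftharpoons S_1+S_4.$$

Let their forward and reverse exponents $V$ be $(1,3)$, $(0,4)$ and $(0,1)$. In the class $x_1+x_2=x_3+x_4=1$, the minimizer is $(0,1,0,1)$.

A profile with $p_1=0$ has value $0$ in (11). Any other profile has $p_2=p_3=0$. Its value is at most $3$ if $p_1\ne2$, by the first reaction, and at most $2$ if $p_1=2$, by the third. The profile $(3,0,0,0)$ has value $3$. Thus $d^*=3$.

Let $\epsilon(t)=(1+t)^{-1/\rho}$, and consider a positive undisturbed trajectory. It satisfies

$$\dot x_1=-2x_1^2-\epsilon x_1+2\epsilon^4x_2^2+\epsilon^3x_2,\qquad\dot x_3=-x_1(x_3-\epsilon x_4).$$

We always have $x_1\to0$, while $x_3\to0$ exactly when $\int x_1\,dt=\infty$.

- If $\rho<1$, then $\epsilon$ is integrable. From $(1/x_1)'\le2+\epsilon/x_1$ we get $x_1\ge c/(1+t)$, so annealing succeeds.
- If $1<\rho<2$, then $\dot x_1\le-\epsilon x_1+3\epsilon^3$ and $(\epsilon^2)'=o(\epsilon^3)$. Hence $x_1=O(\epsilon^2)$ is integrable, so annealing fails.
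- If $\rho\ge3$, annealing succeeds by Theorem 4.5.

No condition of the form $\int\epsilon^d=\infty$ describes this behavior. The success for $\rho<1$ relies on a vanishing residue of the catalyst $S_1$, which a small leak can remove.

When $d^*=\infty$, the failing trajectory in Lemma 4.4 lacks some species altogether. For undisturbed trajectories, this obstacle disappears once every species is initially present.

**Theorem 4.9.** *(Logarithmic cooling from positive initial states.) For every network satisfying A2 and A3, there is a finite $d$, independent of $\gamma$ and of the class, with the following property. If A1 holds and $\int_0^\infty\epsilon^d\,dt=\infty$, then every undisturbed trajectory with strictly positive $x(0)$ converges to the set of minimizers in its class.*

*Consequently, a schedule satisfying A1 has this convergence property on all such networks if and only if $\int_0^\infty\epsilon^d\,dt=\infty$ for every finite $d$.*

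**Proof:** The trajectory stays positive, because $\dot x_i\ge-Cx_i$. Apply Lemma 2.1 with $A=0$ to the forms $\langle u,v_r\rangle$. Its constant, which we call $C_4$, depends only on the reaction vectors. Put $\omega=\max_r|\langle W,v_r\rangle|$. Fix a time $t$, take

$$K=C_4+\max_i\log(1/x_i(0))+2\log(1/\gamma)+\omega b(t),$$

and let $G$ be any one of the resulting functions. By Lemma 2.1(iii), $G(x(0))=0$.

At a time in $[0,t]$, let $u$ be the supergradient from Lemma 2.1(i). If $\langle u,v_r\rangle>0$, then $-\langle\log x,v_r\rangle>K$, so $J_r>J_{\bar r}$ by (9). Hence $G$ is nondecreasing along the trajectory on $[0,t]$. Since $G\le0$, we get $G(x(t))=0$. Lemma 2.1(iii) now gives

$$\min_ix_i(t)\ge e^{-C_4K}=c\,\epsilon(t)^{C_4\omega}, \tag{14}$$

where $c>0$ may depend on $x(0)$, but not on $t$.

Put $d=\max_r(V_r+C_4\omega|y_r|)$. By (14), every flux is at least a positive constant times $\epsilon^d$. The proof of Lemma 4.3 applies, with part (i) of Lemma 4.2 in place of part (ii).

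Finally, suppose $\int\epsilon^d<\infty$ for some $d$. Take $S_1\rightleftharpoons S_2$ with $W=(1,0)$, exponents $(d,d+1)$ and unit factors. Then $\dot x_1\ge-\epsilon^dx_1$, so $x_1$ stays bounded away from zero. ∎

**Remark 4.10.** *(Almost monotone schedules.)* Connors and Kumar [1] allow schedules with $\epsilon(s)\le C\epsilon(t)$ for $s\ge t$. Such a schedule is within a constant factor of its running infimum, and that factor can be absorbed in the $c_r(t)$. Theorems 4.5 and 4.9 therefore hold for measurable vanishing schedules of this kind.

**Remark 4.11.** *(Rate of convergence.)* Let $\epsilon(t)=(1+t)^{-1/\rho}$ with $\rho>d^*$. Then undisturbed trajectories in $P$ satisfy $E(t)-\underline E=O(t^{-\theta})$ for some $\theta>0$.

To see this, put $K=2\theta\log t$, with $\theta$ small and $t$ large, and suppose $E(t)-\underline E>e^{-K/2}$. By (8), the excess cost is at least $e^{-K/2}-3e^{-K}$ throughout $[t/2,t]$. By the vertex estimate in Lemma 4.3, Lemma 4.2 applies on this interval, and gives

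$$\int_{t/2}^tD_K\ge c\,t^{1-d^*/\rho-2C_2\theta}.$$

For small $\theta$ the right side tends to infinity, which contradicts (8).
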